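\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\DeclareMathOperator{\eco}{econv}
\DeclareMathOperator{\epco}{e^{\prime}conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\newcommand{\ep}{\mathrm{e}^{\prime}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RT}{\mathbb{R}^{(T)}_+}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\ci}{\langle}
\newcommand{\cd}{\rangle}
\newcommand{\xb}{\bar{x}}
\newcommand{\DL}{(\widetilde{D}_L)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
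\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Conjugate formulae and Lagrange duality in DC optimization without an $\ep$-convex constraint cone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fajardo and Vidal related the regularity condition (ECC) for a DC problem to exact formulae for a $c$-conjugate and for an $\varepsilon$-$c$-subdifferential. They assumed the additivity condition (AC) and the $\ep$-convexity of a cone generated by the constraints. We remove both assumptions, and also the convexity of the data: each formula is equivalent to (AC) and (ECC) together. For convex problems in $\R^n$, among others, we also determine what remains of the formulae when (ECC) fails. We then show that the associated strong duality theorem can fail with infinitely many constraints. For finitely many constraints in $\R^n$ we prove it without the assumption on the cone, and with a multiplier that does not depend on the concave part of the objective.
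\end{abstract}

\noindent\textbf{Keywords:} Generalized convex conjugation, evenly convex function, DC problem, Lagrange duality, $\varepsilon$-$c$-subdifferential, regularity condition

\medskip
\noindent\textbf{MSC Subject Classification.} 52A20, 26B25, 90C26, 49N15.

\section{Introduction}
\label{sec:Intro}

Duality for the minimization of a difference $f-g$ of convex functions, a DC problem, goes back to Toland \cite{T1978} and Singer \cite{S1979}. Under convex constraints, one needs in addition a multiplier formula for the conjugate of $f$ plus the indicator of the feasible set. For lower semicontinuous data and the Fenchel conjugate, Dinh, Nghia and Vallet \cite[Th.~3.1]{DNV2010} proved that such a formula is equivalent to a closedness condition and to a rule for $\varepsilon$-subdifferentials. Related characterizations can be found in \cite{BGW2008} and, without semicontinuity, in \cite{FLN2009}.

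A parallel theory exists for evenly convex functions \cite{RVP2011}, which are built on the evenly convex sets of Fenchel \cite{F1952}. Its conjugation scheme is the $c$-conjugation of \cite{MLVP2011}. Sum rules for it were obtained in \cite{FVR2012} under an additivity condition, now called (AC). Lagrange and Fenchel--Lagrange duality were studied in \cite{FVR2016,FV2018}, with closedness replaced by $\ep$-convexity. Formulae for $\varepsilon$-$c$-subdifferentials in terms of an evenly convex perturbation function appear in \cite[Sect.~4.2]{FGV2021}. For a fixed DC objective, \cite{FV2024} characterizes strong duality for several dual problems through sets that depend on $g$.

The closest work to ours is the paper \cite{FV2025} by Fajardo and Vidal. Its main result, \cite[Th.~5.1]{FV2025}, concerns convex data and has two hypotheses: condition (AC), and the $\ep$-convexity of a cone $K$ generated by the constraints. Under them, a regularity condition (ECC) is shown to be equivalent to a $c$-conjugate formula and to an $\varepsilon$-$c$-subdifferential formula. From this, \cite[Th.~5.3]{FV2025} derives strong duality for a new Lagrange dual problem $\DL$.

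Our first goal is to remove the hypotheses of that main result. Theorem~\ref{thm:main} shows that each formula is equivalent to the conjunction of (AC) and (ECC). Nothing is required of $K$, the data need not be convex, and the subdifferential formula has to be checked at one point only. The key step is an explicit description of the $\ep$-convex hull behind (ECC). Theorem~\ref{thm:range} then splits the equivalent statements into the classical qualification condition and a condition on effective domains. It also tells where the formulae survive when those statements fail. This matters because, for real-valued constraints, they fail unless the constraints are redundant.

Our second goal is to settle the duality statement. The argument in \cite{FV2025} yields an $\inf$--$\max$ equality, whereas strong duality for $\DL$ is a $\max$--$\inf$ equality. We give a problem in $\R^2$ which satisfies all the hypotheses of \cite[Th.~5.3]{FV2025} and has an infinite duality gap. On the positive side, Theorem~\ref{thm:SD} proves strong duality for finitely many constraints in $\R^n$, without any assumption on $K$ and with one multiplier for all $g$. In infinite dimensions it needs one of three supplementary conditions, and an example shows that this requirement cannot be dropped. For arbitrarily many constraints in $\R^n$ and a bounded feasible set, Theorem~\ref{thm:gap} gives zero duality gap.

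Section~\ref{sec:Prel} fixes the notation and collects the known facts we use. Section~\ref{sec:Dual} presents the primal-dual pair and the counterexample. The two formulae are studied in Section~\ref{sec:Formulae} and duality in Section~\ref{sec:Duality}. Section~\ref{sec:Concl} closes the paper.

\section{Preliminaries}
\label{sec:Prel}

Let $X\neq\{0\}$ be a separated locally convex space with dual $X^*$, and let $\LL$ be the space of continuous affine functions on $X$. The indicator $\delta_D$ of $D\subseteq X$ equals $0$ on $D$ and $+\infty$ elsewhere. For a function $\varphi$ and a set $D$ we write
\[
\MM(\varphi):=\{\ell\in\LL:\ell\le\varphi\},\qquad
\NN(D):=\{p\in\LL: p(x)<0\text{ for all }x\in D\}.
\]
We denote by $\PP$ the class of proper functions $\varphi:X\to\R\cup\{+\infty\}$ with $\MM(\varphi)\ne\emptyset$. It contains all proper convex functions when $X=\R^n$. The Fenchel biconjugate of $\varphi\in\PP$ is $\varphi^{**}=\sup\MM(\varphi)$.

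A set is \emph{evenly convex}, or \emph{e-convex}, if it is an intersection of open half-spaces. Closed convex sets are e-convex. The smallest e-convex set containing $D$ is
\[
\eco D=\{x\in X: p(x)<0\text{ for all }p\in\NN(D)\}.
\]
A function is e-convex if its epigraph is, and $\eco\varphi$ is the largest e-convex minorant of $\varphi$.

Put $W:=X^*\times X^*\times\R$. For $w=(x^*,y^*,\alpha)\in W$, let $c(x,w):=\ci x,x^*\cd$ if $\ci x,y^*\cd<\alpha$, and $c(x,w):=+\infty$ otherwise. The \emph{$c$-conjugate} of a proper function $\varphi$ is
\[
\varphi^c(w):=\sup_{x\in\dom\varphi}\{c(x,w)-\varphi(x)\}\in\R\cup\{+\infty\}.
\]
We always identify $W\times\R$ with $\LL\times\LL$ through the linear bijection
\begin{equation}\label{eq:ident}
(x^*,y^*,\alpha,\beta)\longleftrightarrow(\ell,p),\qquad \ell=\ci\cdot,x^*\cd-\beta,\quad p=\ci\cdot,y^*\cd-\alpha.
\end{equation}
The function $[\ell,p]:=c(\cdot,w)-\beta=\ell+\delta_{\{p<0\}}$ is called \emph{e-affine}. By definition,
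\begin{equation}\label{eq:product}
\epi\varphi^c=\{(\ell,p):[\ell,p]\le\varphi\}=\MM(\varphi)\times\NN(\dom\varphi).
\end{equation}
This product structure is known; see \cite[Sect.~2]{FV2025} and, for $c$-subdifferentials, \cite{FV2022}. For a nonempty set $G\subseteq\LL\times\LL$ we put
\[
s_G:=\sup\{[\ell,p]:(\ell,p)\in G\}.
\]

\begin{theorem}[\cite{ML2005,MLVP2011}; see Th.~2.6 in \cite{FV2025}]\label{thm:bicon}
If $\varphi\in\PP$, then $\eco\varphi$ is the supremum of the e-affine minorants of $\varphi$, that is, $\eco\varphi=s_{\epi\varphi^c}$.
\end{theorem}

Together with \eqref{eq:product}, this gives, for $\varphi\in\PP$,
\begin{equation}\label{eq:eco}
\eco\varphi=\varphi^{**}+\delta_{\eco\dom\varphi},\qquad(\eco\varphi)^c=\varphi^c.
\end{equation}
Moreover, $\ell+rp\in\MM(\varphi)$ whenever $(\ell,p)\in\epi\varphi^c$ and $r>0$. Hence
\begin{equation}\label{eq:nonpos}
\varphi^{**}(x)<+\infty,\ \ p\in\NN(\dom\varphi)\quad\Longrightarrow\quad p(x)\le0.
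\end{equation}

\begin{definition}[\cite{FVR2012}]
A subset of $W\times\R$ is \emph{$\ep$-convex} if it is the epigraph of a supremum of functions $c(x,\cdot)-r$, with $(x,r)\in X\times\R$. The smallest $\ep$-convex set containing $G$ is denoted by $\epco G$.
\end{definition}

\begin{lemma}\label{lem:hull}
If $G\neq\emptyset$ and $s_G$ is proper, then $\epco G=\epi(s_G)^c$.
\end{lemma}
\begin{proof}
The $\ep$-convex sets are the sets $\{(\ell,p):[\ell,p](x)\le r\text{ for all }(x,r)\in U\}$ with $U\subseteq X\times\R$. Such a set contains $G$ if and only if $U\subseteq\epi s_G$. The smallest one corresponds to $U=\epi s_G$, and it equals $\epi(s_G)^c$ by \eqref{eq:product}.
\end{proof}

\begin{definition}[Defs.~2.4 and 2.5, \cite{FV2025}]
Two functions $\varphi_1,\varphi_2\in\PP$ satisfy the \emph{additivity condition} if
\begin{equation}\tag{AC}
\eco(\varphi_1+\varphi_2)=s_{\epi\varphi_1^c+\epi\varphi_2^c}.
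\end{equation}
\end{definition}
The right-hand side is written $\sup\{a:a\in\widetilde{\mathcal E}_{\varphi_1,\varphi_2}\}$ in \cite{FV2025}.

\begin{definition}[\cite{FVR2012}]
Let $\varphi$ be proper, $\xb\in\dom\varphi$ and $\varepsilon\ge0$. The \emph{$\varepsilon$-$c$-subdifferential} $\partial_{c,\varepsilon}\varphi(\xb)$ consists of the points $w=(x^*,y^*,\alpha)$ such that $\ci\xb,y^*\cd<\alpha$ and $\varphi(x)-\varphi(\xb)\ge c(x,w)-c(\xb,w)-\varepsilon$ for all $x\in X$.
\end{definition}
Equivalently, as in \cite[Lem.~9]{FVR2012},
\begin{equation}\label{eq:subdiff}
w\in\partial_{c,\varepsilon}\varphi(\xb)\quad\Longleftrightarrow\quad\big(w,\ci\xb,x^*\cd-\varphi(\xb)+\varepsilon\big)\in\epi\varphi^c.
\end{equation}

We also need the following form of Toland--Singer duality; see \cite{ML1990} and \cite[Lem.~5.2]{FV2025}.

\begin{lemma}\label{lem:Toland}
If $\varphi$ is proper and $g\in\PP$, then
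\[
\inf_{x\in\dom\varphi}\{\varphi(x)-(\eco g)(x)\}=\inf_{w\in\dom g^c}\{g^c(w)-\varphi^c(w)\}.
\]
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:bicon}, $\eco g=\sup_{w\in\dom g^c}\{c(\cdot,w)-g^c(w)\}$. Substitute this on the left and exchange the two infima.
\end{proof}

Finally, $(k_1\oplus k_2)(w):=\inf_{w'\in W}\{k_1(w')+k_2(w-w')\}$ is the infimal convolution of $k_1,k_2:W\to\R\cup\{+\infty\}$.

\section{Dual problems}
\label{sec:Dual}

Let $T$ be an arbitrary index set and $C\subseteq X$. We study the problem
\begin{equation}\tag{$P$}
\inf_{x\in A}\{f(x)-g(x)\},\qquad A:=\{x\in C:h_t(x)\le0,\ t\in T\},
\end{equation}
where $f-g$ equals $+\infty$ outside $\dom f$. Convexity of the data is assumed only where stated. Let $\RT$ be the cone of nonnegative families with finite support. For $\lambda\in\RT$ put
\[
\lambda h:=\delta_C+\sum_{\lambda_t>0}\lambda_th_t,\qquad D_\lambda:=\dom\lambda h.
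\]
Then $(\lambda+\mu)h=\lambda h+\mu h$ and $(r\lambda)h=r(\lambda h)$ for $r>0$.

\begin{remark}\label{rem:conv}
There is no set $C$ in \cite{FV2025}. We include it to cover both readings of a zero multiplier. The choice $C=X$ gives the rule $0\cdot(+\infty)=0$, which is applied to infinitely many constraints in \cite[Ex.~4.7]{FV2025}. The choice $C=\bigcap_t\dom h_t$ gives the rule $0\cdot(+\infty)=+\infty$, which is applied to a single constraint in \cite[Exs.~3.1 and 4.1]{FV2025}. All our examples have $C=X$.
\end{remark}

Following \cite{FV2025}, we define
\[
\B:=\bigcap_{\lambda\in\RT}\{x\in X:(\eco\lambda h)(x)\le0\},\qquad K:=\bigcup_{\lambda\in\RT}\epi(\lambda h)^c.
\]
One has $A\subseteq\B$, with equality if every $\lambda h$ is convex and lower semicontinuous. We abbreviate
\[
F:=f+\delta_\B,\qquad \Delta:=\dom F=\B\cap\dom f,\qquad E:=\epi f^c+K.
\]
From now on, (AC) refers to the pair $f,\delta_\B$, and the regularity condition of \cite{FV2018,FV2025} is
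\begin{equation}\tag{ECC}
E\ \text{ is $\ep$-convex}.
\end{equation}

\emph{Throughout the paper, $f$, $g$ and all $h_t$ belong to $\PP$, and $\Delta\ne\emptyset$.} Both requirements are implicit in \cite{FV2025}, where the existence of affine minorants is taken for granted and a point of $\Delta$ is fixed in the proof of the main theorem. Since $\B\neq\emptyset$, no $\lambda h$ is identically $+\infty$, so $\lambda h\in\PP$ for all $\lambda$. From $\eco\lambda h\le\delta_\B$, \eqref{eq:product} and \eqref{eq:eco} we get
\begin{equation}\label{eq:incl}
\MM(\lambda h)\subseteq\MM(\delta_\B),\qquad\NN(D_\lambda)\subseteq\NN(\B),\qquad E\subseteq\epi F^c.
\end{equation}

The dual problem introduced in \cite{FV2025} is
\begin{equation}\tag{$\widetilde D_L$}
\sup_{\lambda\in\RT}\theta_g(\lambda),\qquad
\theta_g(\lambda):=\inf_{w\in\dom g^c}\big\{g^c(w)-(f^c\oplus(\lambda h)^c)(w)\big\}.
\end{equation}
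As in the computation of \cite[Ex.~3.1]{FV2025}, points with $g^c(w)=+\infty$ do not contribute. Optimal values are denoted by $v(\cdot)$. \emph{Strong duality} means that $v(P)=v\DL$ and that the supremum is attained. Since $f^c\oplus(\lambda h)^c\ge(f+\lambda h)^c$ whenever $f+\lambda h$ is proper, Lemma~\ref{lem:Toland} gives, for e-convex $g$,
\begin{equation}\label{eq:upper}
\theta_g(\lambda)\le f(x)-g(x)+\lambda h(x)\qquad\text{for all }x\in\dom f\cap D_\lambda.
\end{equation}

Theorem~5.3 in \cite{FV2025} asserts strong duality if (AC) and (ECC) hold, $K$ is $\ep$-convex, $g$ is e-convex and $v(P)=\inf_\B(f-g)$. The multiplier found in its proof depends on $w$. The next example shows that this dependence cannot be avoided in general.

\begin{example}\label{ex:gap}
Let $X=\R^2$, $T=\{1,2,\dots\}$ and
\[
f(x)=x_2^2,\qquad g(x)=(x_1+x_2)^2,\qquad
h_t(x)=\begin{cases}|x_1|,&\text{if }|x_1|\le1/t,\\+\infty,&\text{otherwise.}\end{cases}
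\]
All these functions are convex and lower semicontinuous, so $A=\B=\{0\}\times\R$ and $v(P)=0$.

The elements of $\epi\delta_\B^c$ are the pairs $(ux_1-\beta,\,yx_1-\alpha)$ with $u,y\in\R$, $\beta\ge0$ and $\alpha>0$. Such a pair lies in $\epi((|u|+1)h_t)^c$ when $t>|y|/\alpha$. Hence $K=\epi\delta_\B^c$, which is $\ep$-convex. Every element of $\epi F^c$ has the form
\[
(\ell_1(x_2)+ux_1,\ yx_1-\alpha)=(\ell_1(x_2),-\alpha/2)+(ux_1,\ yx_1-\alpha/2)
\]
with $\ell_1\le f$ and $\alpha>0$, so it lies in $E$. Thus $\epi f^c+\epi\delta_\B^c=E=\epi F^c$. This gives (ECC) and, by Theorem~\ref{thm:bicon}, (AC).

Now fix $\lambda\in\RT$. For some $r>0$, the line $\{r\}\times\R$ is contained in $D_\lambda$. On that line,
\[
f-g+\lambda h=-r^2-2rx_2+r\sum_t\lambda_t,
\]
which is unbounded below. By \eqref{eq:upper}, $v\DL=-\infty<0=v(P)$.\qed
\end{example}

\section{New results for the conjugate and subdifferential formulae}
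\label{sec:Formulae}

This section is devoted to the two formulae of \cite[Th.~5.1]{FV2025}. For $w\in W$, the first one is
\begin{equation}\label{eq:F1}
(f+\delta_\B)^c(w)=\min_{\lambda\in\RT,\ w'\in W}\big\{f^c(w')+(\lambda h)^c(w-w')\big\}.
\end{equation}
For $\xb\in\Delta$ and $\varepsilon\ge0$, the second one is
\begin{equation}\label{eq:F2}
\partial_{c,\varepsilon}(f+\delta_\B)(\xb)=\bigcup_{\lambda\in\RT}\ \bigcup_{\substack{\varepsilon_1,\varepsilon_2\ge0\\\varepsilon_1+\varepsilon_2=\varepsilon+(\eco\lambda h)(\xb)}}
\big\{\partial_{c,\varepsilon_1}f(\xb)+\partial_{c,\varepsilon_2}(\eco\lambda h)(\xb)\big\}.
\end{equation}

\subsection{Characterization of the formulae}

We begin by computing the right-hand side of the additivity condition.

\begin{lemma}\label{lem:sum}
For $\varphi_1,\varphi_2\in\PP$ and $x\in X$,
\[
s_{\epi\varphi_1^c+\epi\varphi_2^c}(x)=
\begin{cases}
\varphi_1^{**}(x)+\varphi_2^{**}(x),&\text{if }x\in\eco\dom\varphi_1,\\
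\varphi_1^{**}(x)+(\eco\varphi_2)(x),&\text{otherwise.}
\end{cases}
\]
\end{lemma}
\begin{proof}
By \eqref{eq:product}, the left-hand side equals $\varphi_1^{**}(x)+\varphi_2^{**}(x)+\delta_Z(x)$, where
\[
Z:=\{z\in X:p_1(z)+p_2(z)<0\text{ for all }p_i\in\NN(\dom\varphi_i),\ i=1,2\}.
\]
If $\varphi_1^{**}(x)$ or $\varphi_2^{**}(x)$ is infinite, both sides are $+\infty$. Otherwise \eqref{eq:nonpos} gives $p_i(x)\le0$ for all $p_i\in\NN(\dom\varphi_i)$. So $x\notin Z$ exactly when both $p_1$ and $p_2$ can be chosen to vanish at $x$. This means that $x$ belongs neither to $\eco\dom\varphi_1$ nor to $\eco\dom\varphi_2$. The result follows from \eqref{eq:eco}.
\end{proof}

In \cite{FV2025}, the $\ep$-convexity of $K$ serves to replace $\epi\delta_\B^c$ by $K$ inside the $\ep$-convex hull of a sum. We show that this replacement is always legitimate. The first equality below is a restatement of \cite[Prop.~4.2]{FV2025}.

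\begin{proposition}\label{prop:hull}
Define
\[
\Phi(x):=\begin{cases}
f^{**}(x)+\delta_{\cl\B}(x),&\text{if }x\in\eco\dom f,\\
f^{**}(x)+\delta_\B(x),&\text{otherwise.}
\end{cases}
\]
Then $\B$ is e-convex, $s_K=\delta_\B$ and $s_E=s_{\epi f^c+\epi\delta_\B^c}=\Phi$. In particular, $\epco E=\epi\Phi^c$, and \textup{(AC)} is equivalent to $\eco F=\Phi$.
\end{proposition}
\begin{proof}
The set $\B':=\bigcap_\lambda\{x:(\lambda h)^{**}(x)\le0\}$ is closed and convex. By \eqref{eq:eco},
\[
\B=\B'\cap\bigcap_{\lambda}\eco D_\lambda,
\]
so $\B$ is e-convex. We claim that $\B'=\cl\B$. Take $x\in\B'$, $x_0\in\B$ and $0<r\le1$, and put $x_r:=(1-r)x+rx_0\in\B'$. For every $\lambda$ and $p\in\NN(D_\lambda)$ we have $p(x)\le0$ by \eqref{eq:nonpos}, and $p(x_0)<0$. Thus $p(x_r)<0$, and so $x_r\in\B$. Letting $r\downarrow0$ proves the claim.

Both hulls of $0h=\delta_C$ are nonnegative, and both hull operations commute with multiplication by positive scalars. Therefore
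\begin{equation}\label{eq:sups}
\sup_\lambda\,\eco\lambda h=\delta_\B,\qquad\sup_\lambda\,(\lambda h)^{**}=\delta_{\B'}=\delta_{\cl\B}.
\end{equation}
The first equality says that $s_K=\delta_\B$. Next, $s_E=\sup_\lambda s_{\epi f^c+\epi(\lambda h)^c}$. We apply Lemma~\ref{lem:sum} with $\varphi_1=f$ and $\varphi_2=\lambda h$. Its case distinction does not depend on $\lambda$, so \eqref{eq:sups} gives $s_E=\Phi$. The same lemma with $\varphi_2=\delta_\B$ gives $s_{\epi f^c+\epi\delta_\B^c}=\Phi$. Finally, $\Phi$ is proper because $f^{**}\le\Phi\le F$, and Lemma~\ref{lem:hull} applies.
\end{proof}

We will examine the formulae for one pair $(y^*,\alpha)$ at a time. For $p=\ci\cdot,y^*\cd-\alpha$, let $W_p:=X^*\times\{(y^*,\alpha)\}$, and define
\[
\Omega:=\{p\in\NN(\Delta):\MM(F)\times\{p\}\subseteq E\}.
\]
By \eqref{eq:product} and \eqref{eq:incl}, $\Omega=\NN(\Delta)$ if and only if $E=\epi F^c$. The next lemma localizes an argument of \cite{DNV2010,FV2025}.

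\begin{lemma}\label{lem:slice}
For $p\in\LL$ and $\xb\in\Delta$, the following statements are equivalent:
\begin{itemize}
\item[i)] $p\in\Omega$ or $p\notin\NN(\Delta)$;
\item[ii)] \eqref{eq:F1} holds for all $w\in W_p$;
\item[iii)] for all $\varepsilon\ge0$, the two sides of \eqref{eq:F2} have the same intersection with $W_p$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{eq:product}, statement \textit{i)} says that $(w,\beta)\in E$ whenever $w\in W_p$ and $(w,\beta)\in\epi F^c$.

\textit{i) $\Leftrightarrow$ ii)} We have $(w,\beta)\in E$ if and only if $f^c(w')+(\lambda h)^c(w-w')\le\beta$ for some $\lambda$ and $w'$. By \eqref{eq:incl}, all these sums are at least $F^c(w)$. Hence \eqref{eq:F1} holds at $w$ if and only if $(w,\beta)\in E$ for every real $\beta\ge F^c(w)$.

\textit{i) $\Leftrightarrow$ iii)} Let $w=(x^*,y^*,\alpha)\in W_p$, $\varepsilon\ge0$ and $\beta:=\ci\xb,x^*\cd-f(\xb)+\varepsilon$. Let $(\ell,p)$ correspond to $(w,\beta)$, so that $\ell(\xb)=f(\xb)-\varepsilon$. By \eqref{eq:subdiff}, $w$ lies in the left-hand side of \eqref{eq:F2} if and only if $(\ell,p)\in\epi F^c$. We claim that it lies in the right-hand side if and only if $(\ell,p)\in E$.

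Suppose that $(\ell,p)=(\ell_1,p_1)+(\ell_2,p_2)$ with summands in $\epi f^c$ and $\epi(\lambda h)^c=\epi(\eco\lambda h)^c$. The numbers
\[
\varepsilon_1:=f(\xb)-\ell_1(\xb),\qquad\varepsilon_2:=(\eco\lambda h)(\xb)-\ell_2(\xb)
\]
are nonnegative and add up to $\varepsilon+(\eco\lambda h)(\xb)$. By \eqref{eq:subdiff}, $w$ lies in the right-hand side. Conversely, if $w$ is decomposed as in the right-hand side, then \eqref{eq:subdiff} provides points of $\epi f^c$ and $\epi(\lambda h)^c$ whose sum is $(w,\beta)$. This proves the claim.

To conclude, note that $E\subseteq\epi F^c$ and that every $(\ell,p)\in\epi F^c$ arises in this way, with $\varepsilon=f(\xb)-\ell(\xb)\ge0$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
The following statements are equivalent:
\begin{itemize}
\item[i)] conditions \textup{(AC)} and \textup{(ECC)} hold;
\item[ii)] \eqref{eq:F1} holds for all $w\in W$;
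\item[iii)] \eqref{eq:F2} holds for all $\xb\in\B\cap\dom f$ and all $\varepsilon\ge0$;
\item[iv)] there is $\xb\in\B\cap\dom f$ such that \eqref{eq:F2} holds for all $\varepsilon\ge0$;
\item[v)] $\epi f^c+K=\epi(f+\delta_\B)^c$.
\end{itemize}
If $f$ is convex and lower semicontinuous and $\B$ is closed, they are equivalent to \textup{(ECC)} alone.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:slice}, each of \textit{ii)}, \textit{iii)} and \textit{iv)} is equivalent to $\Omega=\NN(\Delta)$, and hence to \textit{v)}.

\textit{i) $\Rightarrow$ v)} Using (ECC), Proposition~\ref{prop:hull}, (AC) and \eqref{eq:eco} in turn, we obtain
\[
E=\epco E=\epi\Phi^c=\epi(\eco F)^c=\epi F^c.
\]

\textit{v) $\Rightarrow$ i)} The set $\epi F^c$ is $\ep$-convex by definition, so (ECC) holds. Proposition~\ref{prop:hull} and Theorem~\ref{thm:bicon} give $\Phi=s_E=s_{\epi F^c}=\eco F$, which is (AC).

Under the assumptions of the last assertion, $\Phi=F=\eco F$, so (AC) is automatic.
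\end{proof}

Theorem~\ref{thm:main} contains \cite[Th.~5.1]{FV2025}. It was noticed in \cite[Ex.~5.4]{FV2025} that (ECC) may hold when $K$ is not $\ep$-convex, for a problem in which all of $\dom f$ is feasible. In the next example the constraint is essential.

\begin{example}\label{ex:parabola}
Let $X=\R^2$, $f=\delta_{\{x_2\ge x_1^2\}}$, and consider the single constraint function $h(x)=|x_1|+\delta_{\{x_2=0\}}(x)$. Then $\B=\Delta=\{0\}$. The pair $(0,x_1-1)$ belongs to $\epi\delta_\B^c=\epco K$. It does not belong to $K$, because every $D_\lambda$ contains the axis $x_2=0$. So $K$ is not $\ep$-convex.

Let $(\ell,p)\in\epi F^c$, that is, $\ell=u_1x_1+u_2x_2-\beta$ and $p=y_1x_1+y_2x_2-\alpha$ with $\beta\ge0$ and $\alpha>0$. For $k>y_1^2/(2\alpha)$ and $\lambda>|u_1|$,
\[
(\ell,p)=\big(0,\ y_1x_1-kx_2-\tfrac\alpha2\big)+\big(\ell,\ (y_2+k)x_2-\tfrac\alpha2\big)\in\epi f^c+\epi(\lambda h)^c.
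\]
Hence all the statements of Theorem~\ref{thm:main} hold.\qed
\end{example}

On the other hand, (AC) cannot be deleted from statement \textit{i)}.

\begin{example}
Let $X=\R$ and $h=\delta_{\{0\}}$. Let $f(x)=0$ for $x>0$, $f(0)=1$ and $f(x)=+\infty$ for $x<0$. Then $E=\{(\ell,p):\ell(0)\le0,\ p(0)<0\}=\epi\delta_{\{0\}}^c$, so (ECC) holds. However, $F=1+\delta_{\{0\}}$, so \textit{v)} fails.\qed
\end{example}

\subsection{Range of validity of the formulae}

By Lemma~\ref{lem:slice}, the set $\Omega$ tells on which sets $W_p$ the formulae hold, whether or not (ECC) does. To compute it, put
\[
\MM_\lambda:=\MM(f)+\MM(\lambda h),\qquad\Sp_\lambda:=\NN(\dom f)+\NN(D_\lambda),
\]
so that
\begin{equation}\label{eq:Elambda}
\epi f^c+\epi(\lambda h)^c=\MM_\lambda\times\Sp_\lambda,\qquad E=\bigcup_{\lambda\in\RT}\MM_\lambda\times\Sp_\lambda.
\end{equation}
The set $\Sp_\lambda$ contains the negative constants and is stable under sums and positive multiples. It is also clear that
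\begin{equation}\label{eq:absorb}
\Sp_\lambda\subseteq\Sp_{\lambda+\mu}\subseteq\NN(\Delta),\qquad\MM_\lambda+\Sp_\lambda\subseteq\MM_\lambda.
\end{equation}
The first factor in \eqref{eq:Elambda} leads to the condition
\begin{equation}\tag{CC}
\MM(F)=\bigcup_{\lambda\in\RT}\MM_\lambda.
\end{equation}
In terms of Fenchel conjugates it reads $\epi F^*=\epi f^*+\bigcup_\lambda\epi(\lambda h)^*$. For closed convex data, this is the classical qualification condition of \cite{BGW2008,DNV2010}. The two factors in \eqref{eq:Elambda} share the same multiplier, and the following notion allows us to separate them.

\begin{definition}
A multiplier $\lambda\in\RT$ is \emph{neutral} if some $a\in\MM(\lambda h)$ vanishes on $\Delta$. We write $\Sp:=\bigcup\{\Sp_\lambda:\lambda\text{ neutral}\}$.
\end{definition}

The zero multiplier is neutral, and so is a sum of neutral multipliers. We say that condition (R) holds if at least one of the following is true:
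\begin{itemize}
\item[(R1)] there are $\xb\in\Delta$ and $\ell\in\MM(F)$ such that $\ell(\xb)=f(\xb)$ and every $a\in\LL$ attaining its maximum over $\Delta$ at $\xb$ is constant on $\Delta$;
\item[(R2)] $C\subseteq\dom h_t$ for all $t\in T$;
\item[(R3)] $K$ is $\ep$-convex.
\end{itemize}

\begin{remark}\label{rem:R}
For convex $f$, (R1) says that $F$ is subdifferentiable at a point of the quasi-relative interior \cite{BL1992} of its domain. \emph{It always holds when $X=\R^n$ and $f$ is convex.} Indeed, any relative interior point of $\Delta$ can be taken as $\xb$, by \cite[Th.~23.4]{R1970}.
\end{remark}

\begin{theorem}\label{thm:range}
The following statements are true.
\begin{itemize}
\item[i)] If \textup{(CC)} fails, then $\Omega=\emptyset$.
\item[ii)] If \textup{(CC)} holds, then $\Sp\subseteq\Omega$.
\item[iii)] If \textup{(CC)} and \textup{(R)} hold, then $\Omega=\Sp$.
\end{itemize}
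Consequently, under \textup{(R)}, the statements of Theorem~\ref{thm:main} hold if and only if \textup{(CC)} holds and $\Sp=\NN(\Delta)$.
\end{theorem}
\begin{proof}
\textit{i)} If some $p$ belongs to $\Omega$, then (CC) follows from \eqref{eq:incl} and \eqref{eq:Elambda}.

\textit{ii)} Let $p\in\Sp_\lambda$, and let $a\in\MM(\lambda h)$ vanish on $\Delta$. Take $\ell\in\MM(F)$. Then also $\ell-a\in\MM(F)$, so (CC) gives $\ell-a=\ell_1+b$ with $\ell_1\le f$ and $b\le\mu h$ for some $\mu$. Since $a+b\le(\lambda+\mu)h$, we have $\ell\in\MM_{\lambda+\mu}$. By \eqref{eq:absorb}, $p\in\Sp_{\lambda+\mu}$. Thus $(\ell,p)\in E$, and $p\in\Omega$.

\textit{iii)} Let $p\in\Omega$. We have to find a neutral $\lambda$ with $p\in\Sp_\lambda$.

Assume (R1), and take $\xb$ and $\ell$ as in that condition. Since $(\ell,p)\in E$, there is $\lambda$ such that $p\in\Sp_\lambda$ and $\ell=\ell_1+a$ with $\ell_1\le f$ and $a\le\lambda h$. By \eqref{eq:incl}, $a\le0$ on $\Delta$, while $a(\xb)=f(\xb)-\ell_1(\xb)\ge0$. So $a$ attains its maximum $0$ over $\Delta$ at $\xb$. It therefore vanishes on $\Delta$, and $\lambda$ is neutral.

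In the other two cases, we use that $p\in\Sp_\mu$ for some $\mu$, which follows from \eqref{eq:Elambda} and $\MM(F)\neq\emptyset$. Under (R2) we have $D_\mu=C=D_0$, so $p\in\Sp_0$. Under (R3), write $p=p_1+p_2$ with $p_1\in\NN(\dom f)$ and $p_2\in\NN(D_\mu)\subseteq\NN(\B)$. By Lemma~\ref{lem:hull} and Proposition~\ref{prop:hull}, $K=\epi\delta_\B^c$, so $(0,p_2)\in K$. Hence there is $\lambda$ with $0\le\lambda h$ and $p_2\in\NN(D_\lambda)$. This $\lambda$ is neutral and $p\in\Sp_\lambda$.
\end{proof}

The next corollary shows why the local information is needed. The formulae can hold on all of $W$ only if the constraints act on $\dom f$ through their effective domains.

\begin{corollary}\label{cor:rigid}
The following statements are true.
\begin{itemize}
\item[i)] If \textup{(AC)} and \textup{(ECC)} hold, then $\B\cap\dom f=\dom f\cap\bigcap_\lambda\eco D_\lambda$.
\item[ii)] Let $C=X$ and let all $h_t$ be real-valued. Then \textup{(AC)} and \textup{(ECC)} imply $\dom f\subseteq\B$, and the $\ep$-convexity of $K$ implies $\B=X$. In contrast, \textup{(CC)} alone gives
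\[
\Omega=\Big\{p\in\LL:\sup_{\dom f}p<0\Big\}.
\]
\end{itemize}
\end{corollary}
\begin{proof}
\textit{i)} We know that $\B\subseteq\eco D_\lambda$ for all $\lambda$. Let $x\in\dom f\setminus\B$. As $\B$ is e-convex, some $p\in\NN(\B)\subseteq\NN(\Delta)$ has $p(x)\ge0$. By Theorem~\ref{thm:main}, $p=p_1+p_2$ with $p_1\in\NN(\dom f)$ and $p_2\in\NN(D_\lambda)$ for some $\lambda$. Then $p_2(x)>0$, so $x\notin\eco D_\lambda$.

\textit{ii)} Here $D_\lambda=X$ for all $\lambda$, so the first claim follows from \textit{i)}. If $K$ is $\ep$-convex, then $K=\epi\delta_\B^c$, whence $\NN(\B)=\NN(X)$ and $\B=X$. Finally, (R2) holds, so (CC) gives $\Omega=\NN(\dom f)+\NN(X)$, and $\NN(X)$ consists of the negative constants.
\end{proof}

\section{Duality results for $(P)-\DL$}
\label{sec:Duality}

The dual problem depends on $g$ only through $g^c=(\eco g)^c$. We therefore compare it with the value
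\begin{equation}\label{eq:vg}
v_g:=\inf_{x\in\Delta}\{f(x)-(\eco g)(x)\}=\inf_{w\in\dom g^c}\{g^c(w)-F^c(w)\},
\end{equation}
where the second equality is Lemma~\ref{lem:Toland}. If $g$ is e-convex and $v(P)=\inf_\B(f-g)$, as assumed in \cite[Th.~5.3]{FV2025}, then $v_g=v(P)$.

\subsection{Weak duality}

By \eqref{eq:incl}, we have $f^c\oplus(\lambda h)^c\ge F^c$ for all $\lambda$. Hence
\begin{equation}\label{eq:weak}
v\DL\le v_g.
\end{equation}
For e-convex $g$ we also have $v_g\le v(P)$, because $A\subseteq\B$. Thus weak duality needs no additivity condition.

If \eqref{eq:F1} holds on $\dom g^c$, substitution in \eqref{eq:vg} gives
\begin{equation}\label{eq:infmax}
v_g=\inf_{w\in\dom g^c}\ \max_{\lambda\in\RT}\big\{g^c(w)-(f^c\oplus(\lambda h)^c)(w)\big\}.
\end{equation}
This Toland--Fenchel--Lagrange equality is what the proof of \cite[Th.~5.3]{FV2025} establishes. By Theorem~\ref{thm:main}, it holds for all $g$ under (AC) and (ECC). By Lemma~\ref{lem:slice} and Theorem~\ref{thm:range}, it also holds whenever (CC) is satisfied and $\NN(\dom g)\subseteq\Sp$. The last inclusion is automatic for real-valued $g$, in agreement with the classical result of \cite{DNV2010}.

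\subsection{Strong duality}

We now ask when the infimum and the maximum in \eqref{eq:infmax} can be exchanged. If this is required for all $g$, the answer is the following.

\begin{proposition}\label{prop:univ}
The following statements are equivalent:
\begin{itemize}
\item[i)] $v_g=\max_{\lambda\in\RT}\theta_g(\lambda)$ for every e-convex $g\in\PP$;
\item[ii)] there is $\bar\lambda\in\RT$ such that $(f+\delta_\B)^c=f^c\oplus(\bar\lambda h)^c$.
\end{itemize}
In that case, $\theta_g(\bar\lambda)=v\DL=v_g$ for every $g\in\PP$.
\end{proposition}
\begin{proof}
If \textit{ii)} holds, then \eqref{eq:vg} and \eqref{eq:weak} give the last assertion, and hence \textit{i)}. Conversely, apply \textit{i)} to $g=\eco F$. Then $g^c=F^c$ and $v_g=0$, so some $\bar\lambda$ satisfies $\theta_g(\bar\lambda)=0$. This implies $f^c\oplus(\bar\lambda h)^c\le F^c$, and the opposite inequality always holds.
\end{proof}

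Theorem~\ref{thm:range} allows us to construct such a multiplier.

\begin{theorem}\label{thm:SD}
Assume \textup{(AC)}, \textup{(ECC)} and \textup{(R)}. Suppose that there are only finitely many distinct sets among $C\cap\dom h_t$, $t\in T$. Then there is a neutral multiplier $\bar\lambda$ such that
\[
(f+\delta_\B)^c=f^c\oplus(\bar\lambda h)^c.
\]
For every $g\in\PP$, this $\bar\lambda$ solves $\DL$, and strong duality holds if and only if $v(P)=v_g$. In particular, it holds if $g$ is e-convex and $v(P)=\inf_\B(f-g)$.
\end{theorem}
\begin{proof}
By Theorems~\ref{thm:main} and \ref{thm:range}, (CC) holds and $\Sp=\NN(\Delta)$. There are only finitely many distinct sets $D_\lambda$. For each of those which come from neutral multipliers, choose one such multiplier, and let $\bar\lambda$ be the sum of the chosen ones. Then $\bar\lambda$ is neutral and $D_{\bar\lambda}\subseteq D_\lambda$ for all neutral $\lambda$. Therefore
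\begin{equation}\label{eq:Sbar}
\Sp_{\bar\lambda}=\NN(\Delta).
\end{equation}
Let $a\in\MM(\bar\lambda h)$ vanish on $\Delta$.

Take $w\in\dom F^c$ and $\eta>0$, and let $(\ell,p)$ correspond to $(w,F^c(w))$. By (CC) and \eqref{eq:incl}, $\ell=\ell_1+b$ with $\ell_1\le f$ and $b\le0$ on $\Delta$. The function $q:=b-a-\eta$ is negative on $\Delta$, so $q\in\Sp_{\bar\lambda}$ by \eqref{eq:Sbar}. By \eqref{eq:absorb},
\[
\ell-\eta=(\ell_1+a)+q\in\MM_{\bar\lambda}+\Sp_{\bar\lambda}\subseteq\MM_{\bar\lambda}.
\]
Also $p\in\NN(\Delta)=\Sp_{\bar\lambda}$. Hence $(\ell-\eta,p)\in\epi f^c+\epi(\bar\lambda h)^c$, which gives
\[
(f^c\oplus(\bar\lambda h)^c)(w)\le F^c(w)+\eta.
\]
Letting $\eta\downarrow0$, we obtain $f^c\oplus(\bar\lambda h)^c\le F^c$, and so equality. The remaining assertions follow from Proposition~\ref{prop:univ}.
\end{proof}

\begin{corollary}\label{cor:SD}
Suppose that \textup{(AC)} and \textup{(ECC)} hold, $g$ is e-convex and $v(P)=\inf_\B(f-g)$. Then strong duality holds for $(P)-\DL$ in each of the following cases:
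\begin{itemize}
\item[i)] $X=\R^n$, $f$ is convex and $T$ is finite;
\item[ii)] $K$ is $\ep$-convex and $T$ is finite;
\item[iii)] $C\subseteq\dom h_t$ for all $t\in T$, and then $\bar\lambda=0$ is a dual solution.
\end{itemize}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:SD} with (R1), (R3) and (R2), respectively; see Remark~\ref{rem:R} for the first case. In the third case all $D_\lambda$ equal $C$, so $\bar\lambda=0$ can be chosen in the proof.
\end{proof}

\begin{remark}
Let us compare this with \cite[Th.~5.3]{FV2025} under the two rules of Remark~\ref{rem:conv}. With $0\cdot(+\infty)=+\infty$, that statement is true for every $T$, and its hypothesis on $K$ is superfluous. With $0\cdot(+\infty)=0$, it is false for countable $T$, by Example~\ref{ex:gap}. It is true for finite $T$, and in $\R^n$ the hypothesis on $K$ is then superfluous again.
\end{remark}

In infinite dimensions, (R) cannot be omitted from Theorem~\ref{thm:SD}, even for a single constraint.

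\begin{example}\label{ex:cube}
Let $X$ be the space of real sequences $x=(x_0,x_1,\dots)$ with the product topology. Its dual consists of the sequences with finite support. Put
\[
Q:=\{x:|x_n|\le1\text{ for all }n\ge1\},\qquad Q_0:=\{x\in Q:x_0=0\}.
\]
Let $f(x)=\sum_{n\ge1}2^{-n}x_n$ on $Q$ and $h(x)=\sup_{n\ge1}|x_n|-1$ on $Q_0$, both being $+\infty$ elsewhere. Let $g(x)=f(x)+|x_0|$. These functions are convex and lower semicontinuous. We have $A=\B=\Delta=Q_0$ and $v(P)=0$.

Take $(\ell,p)\in\epi F^c$ and write $\ell(x)=\sum_{n\ge0}u_nx_n-\beta$. The inequality $\ell\le F$ means that $\beta\ge\sum_{n\ge1}|u_n-2^{-n}|$. Choose $m\ge1$ with $u_m=0$, and put
\[
a(x):=u_0x_0-2^{-m}(x_m+1).
\]
Then $a\le2^{-m}h$. Moreover $\ell-a\le f$, because $\beta-2^{-m}\ge\sum_{n\ge1,\,n\ne m}|u_n-2^{-n}|$. Since $Q_0$ is compact, $p+r\in\NN(Q_0)$ for some $r>0$. Therefore
\[
(\ell,p)=(\ell-a,-r)+(a,p+r)\in E,
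\]
and (AC) and (ECC) hold by Theorem~\ref{thm:main}.

However, \eqref{eq:upper} gives $\theta_g(0)\le\inf_Q(-|x_0|)=-\infty$. At $x=0$ it gives $\theta_g(\lambda)\le-\lambda$ for $\lambda>0$. So strong duality fails. The proof of Theorem~\ref{thm:SD} uses (R) only through Theorem~\ref{thm:range}~\textit{iii)}, so (R) cannot be omitted there either.\qed
\end{example}

\subsection{Zero duality gap}

The feasible set of Example~\ref{ex:gap} is unbounded. Our last theorem shows that this is essential. It places no restriction on $T$ or on $K$.

\begin{theorem}\label{thm:gap}
Let $X=\R^n$, let $f$ and $g$ be convex, and assume \textup{(AC)} and \textup{(ECC)}. If $\Delta$ is bounded and $\cl\Delta\subseteq\inte\dom g$, then
\[
v\DL=\inf_{x\in\B}\{f(x)-g(x)\}.
\]
\end{theorem}
\begin{proof}
On $\inte\dom g$, the function $g$ is continuous and coincides with $g^{**}$ and $\eco g$. So the right-hand side equals $v:=v_g$. This value is finite, since $\cl\Delta$ is nonempty and compact and $f\in\PP$. Fix $\eta>0$. By \eqref{eq:weak}, it suffices to find $\lambda$ with $\theta_g(\lambda)\ge v-3\eta$. By Theorem~\ref{thm:main}, we have $E=\epi F^c$, and in particular (CC).

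We first show that $f^{**}\ge g+v$ on $\cl\Delta$. If $\ell\in\MM(g)$, then $\ell+v\le F$. By (CC), $\ell+v=\ell_1+b$ with $\ell_1\le f$ and $b\le0$ on $\cl\Delta$. Hence $\ell+v\le f^{**}$ on $\cl\Delta$, and we take the supremum over $\ell$.

Next, choose a polytope $\Pi_0\subseteq\inte\dom g$ with $\cl\Delta\subseteq\inte\Pi_0$. For instance, take the convex hull of finitely many small cubes whose interiors cover $\cl\Delta$. The set
\[
Z:=\{x\in\Pi_0:f^{**}(x)\le g(x)+v-\eta\}
\]
is compact and does not meet the closed convex set $\cl\Delta$. For each $z\in Z$, some function in $\NN(\Delta)$ is positive at $z$, and hence near $z$. Finitely many of these functions suffice for all of $Z$. Together with the facet inequalities of $\Pi_0$, they give $p_1,\dots,p_k\in\NN(\Delta)$ such that
\[
\Pi:=\{x:p_j(x)\le0,\ j=1,\dots,k\}\subseteq\Pi_0\setminus Z.
\]
In particular, $\Delta\subseteq\inte\Pi$, and $f\ge g+v-\eta$ on $\Pi$.

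Since $E=\epi F^c$, each $p_j$ belongs to some $\Sp_{\lambda^j}$. By \eqref{eq:absorb}, all of them belong to $\Sp_\lambda$ for $\lambda:=\sum_j\lambda^j$. Multiplying $\lambda$ by a small positive number does not change $\Sp_\lambda$. As $\Pi$ is compact, we may thus assume that some $a\in\MM(\lambda h)$ satisfies $a\ge-\eta$ on $\Pi$. By linear programming duality, every $q\in\NN(\Pi)$ can be written as $q=\sum_jr_jp_j+\max_\Pi q$ with $r_j\ge0$, and here $\max_\Pi q<0$. Therefore
\begin{equation}\label{eq:Pi}
\NN(\Pi)\subseteq\Sp_\lambda.
\end{equation}

Finally, take $w\in\dom g^c$, and let $(\ell,p)$ correspond to $(w,g^c(w))$. Then $p\in\NN(\dom g)\subseteq\NN(\Pi)\subseteq\Sp_\lambda$ and $\ell+v-\eta\le f+\delta_\Pi$. Since $\dom f$ meets $\inte\Pi$, the conjugate $(f+\delta_\Pi)^*$ is the exact infimal convolution of $f^*$ and $\delta_\Pi^*$; see \cite[Th.~16.4]{R1970}. So $\ell+v-\eta=\ell_1+b$ with $\ell_1\in\MM(f)$ and $b\in\MM(\delta_\Pi)$. The function $q:=b-a-2\eta$ belongs to $\NN(\Pi)$. By \eqref{eq:Pi} and \eqref{eq:absorb},
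\[
\ell+v-3\eta=(\ell_1+a)+q\in\MM_\lambda.
\]
By \eqref{eq:Elambda}, $(f^c\oplus(\lambda h)^c)(w)\le g^c(w)-v+3\eta$. As $\lambda$ does not depend on $w$, we conclude that $\theta_g(\lambda)\ge v-3\eta$.
\end{proof}

The dual value in Theorem~\ref{thm:gap} need not be attained, even if $K$ is $\ep$-convex.

\begin{example}
Let $X=\R$, $T=\{0,1,2,\dots\}$, $f=0$ and
\[
g(x)=\max\{|x|-1,0\},\qquad h_0(x)=|x|-1,\qquad h_t=\delta_{[-1-1/t,\,1+1/t]}\quad(t\ge1).
\]
Then $A=\B=[-1,1]$ and $v(P)=0$. Let $(\ell,p)\in\epi\delta_\B^c$ with $\ell(x)=ux-\beta$. Then $\beta\ge|u|$, so $\ell\le|u|h_0$. Also $p+r<0$ on $\dom h_t$ for small $r>0$ and large $t$. Hence $(\ell,p)$ and $(\ell,p+r)$ lie in $K$. As $(0,-r)\in\epi f^c$, we get $K=E=\epi F^c$, and Theorem~\ref{thm:gap} gives $v\DL=0$.

If $\lambda_0>0$, then \eqref{eq:upper} at $x=0$ gives $\theta_g(\lambda)\le-\lambda_0<0$. If $\lambda_0=0$, then \eqref{eq:upper} at $x=1+1/t$, with $t$ large, gives $\theta_g(\lambda)\le-1/t<0$. So $\DL$ has no solution.\qed
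\end{example}

\section{Conclusions}
\label{sec:Concl}

We have shown that the formulae of \cite[Th.~5.1]{FV2025} are equivalent to (AC) and (ECC) together, with no assumption on the constraint cone and no convexity. Under (R), which is automatic for convex problems in $\R^n$, their range of validity is determined by the classical condition (CC) and by the domains associated with neutral multipliers. For the dual problem $\DL$ and convex data in $\R^n$, conditions (AC) and (ECC) provide one optimal multiplier for all $g$ when the constraints are finitely many. With infinitely many constraints the duality gap can be infinite, and in the bounded setting of Theorem~\ref{thm:gap} attainment can still fail.

Condition (R) cannot be dropped in infinite dimensions, but we do not claim that it is necessary. It would be interesting to describe $\Omega$ in geometric terms when (R) fails.

\end{document}
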